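# Regrouping and the Approximation Threshold of Probabilistic Planning with Bounded Setbacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic planners often obtain their heuristics from a deterministic version of the problem. The regrouping constraints of Trevizan, Thiébaux, and Haslum restore part of the probabilistic information that this discards. We determine how much they can recover in the worst case, and show that recovering more is PSPACE-hard.

Fix $k\ge2$ and a rational $\rho\ge0$. Consider tasks without dead ends in which actions have at most $k$ outcomes, and no random outcome raises the optimal cost-to-go by more than $\rho$ times the action's cost. Combined with exact deterministic planning, regrouping estimates the optimal expected cost within a factor $K=k+(k-1)\rho$. With costs and the cost bound in unary, approximation within $K$ is NP-complete. Our main theorem is that approximation within any smaller constant is PSPACE-hard. Hence, unless PSPACE equals the polynomial hierarchy, no polynomial-time heuristic with access to a SAT, integer programming or bounded-length planning oracle has a better worst-case ratio. For $\rho=0$ the hard tasks are delete-free, so the probabilistic delete relaxation has threshold exactly $k$.

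The proof rests on an interactive protocol in which a cheating prover must be lucky in almost every round. For every $\epsilon>0$, it also gives public-coin proofs for PSPACE that remain sound whenever their $T$ coins have joint min-entropy at least $T^\epsilon$.

## Introduction

Deterministic planning has long supplied the machinery for planning under uncertainty. Heuristics for stochastic shortest path problems (SSPs) are commonly computed on the all-outcomes determinisation, in which the planner picks the outcome of every action. Online planners call a classical solver on determinised or sampled problems (Yoon, Fern, and Givan 2007; Yoon et al. 2008). The all-outcomes determinisation can, however, be wrong by an arbitrary factor, since it treats an action that almost never succeeds as one that always does.

Trevizan, Thiébaux, and Haslum (2017) found a way to bring probabilities back without losing admissibility. Their heuristic $h^{\rm roc}$ takes operator-counting constraints for the determinisation (Pommerening et al. 2014) and adds *regrouping* constraints, which make the outcomes of each action occur in the right proportions. They proposed strengthening it with further operator-counting constraints, and Klößner et al. (2022) later placed occupation measure heuristics within a theory of cost partitioning. Two questions arise. How accurate would regrouping be if the deterministic side were solved perfectly? Could some other use of deterministic solvers do better?

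This paper answers both questions for the worst case. The answer depends on the number $k$ of outcomes per action, and on the *setback* $\rho$, which bounds the harm done by an unwanted outcome. Every task without dead ends has a finite setback. We show that regrouping is accurate within

$$K=k+(k-1)\rho,$$

however small the probabilities are, and that one deterministic problem suffices to attain this factor. This direction is elementary. Its cost transformation rescales and extends the self-loop determinisation of Keyder and Geffner (2008).

Our main result is the converse: for fixed $k$ and $\rho$, every constant factor below $K$ is PSPACE-hard, even when costs and values are polynomially bounded. On such tasks the factor $K$ needs only an NP oracle. Regrouping therefore has the best ratio available anywhere in the polynomial hierarchy (PH), unless PH = PSPACE. Hardness holds for every fixed rational distribution with $k$ outcomes, including nearly deterministic ones. When $\rho=0$ it holds for delete-free tasks. The probabilistic analogue of $h^+$ (Hoffmann and Nebel 2001) is thus PSPACE-complete to approximate below $k$, whereas the classical problem is NP-complete (Bylander 1994).

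Exact probabilistic planning is known to be hard (Papadimitriou 1985; Littman 1997). The closest earlier work that we know of is that of Condon et al. (1997), who used interactive proofs to show that several stochastic optimisation problems are PSPACE-hard to approximate, for some constant factor or for a factor $2^{n^c}$ with some $c>0$. Reaching the exact threshold raises two further difficulties. Firstly, a planner can retry an action until it gets the outcome it wants, and controlling a single round breaks the standard interactive proof for PSPACE. We give a protocol that can only be broken by being lucky in almost all rounds. Secondly, a delete-free task cannot bind the planner to a decision, because the opposite decision can be added later. We make this expensive by nesting the construction inside itself.

The protocol also yields interactive proofs for PSPACE that need only one weak source of randomness, and a nearly tight hardness result for goal probabilities in tasks with dead ends.

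In summary, we contribute (1) a worst-case guarantee for regrouping on tasks with bounded setbacks, (2) a matching PSPACE-hardness theorem, which covers the delete relaxation, and (3) the interactive protocol behind it.

## Background: SSPs and Regrouping

**Probabilistic tasks.** A task $\langle \mathsf F,\mathsf A,s_0,s_\star,C\rangle$ has a finite set $\mathsf F$ of atoms. States are subsets of $\mathsf F$, the initial state is $s_0$, and $s$ is a goal state if $s_\star\subseteq s$. An action $a\in\mathsf A$ has a rational cost $C(a)>0$ and is applicable in $s$ if $pre(a)\subseteq s$. It has an explicit list $\mathit{eff}(a)$ of outcomes. Outcome $e$ has rational probability $\Pr_a(e)>0$ and leads to $res(s,e)=(s\setminus del(e))\cup add(e)$. These are probabilistic SAS$^+$ tasks over binary variables. A task is *delete-free* if every $del(e)$ is empty.

**Strategies and values.** A *strategy* chooses applicable actions as a randomised function of the history, and may stop. $V^*(s)$ is the least expected cost of reaching the goal from $s$ with probability 1, and is infinite if this is impossible. A task has *no dead ends* if $V^*$ is finite at all states reachable from $s_0$. At reachable non-goal states we then have (Bertsekas and Tsitsiklis 1991)

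$$V^*(s)=\min_{a:\,pre(a)\subseteq s}\Big(C(a)+\sum_e \Pr\nolimits_a(e)\,V^*(res(s,e))\Big).\tag{1}$$

Preconditions and goals are positive, so a strategy for $s$ can be imitated from any $s'\supseteq s$. Hence

$$s\subseteq s'\ \Longrightarrow\ V^*(s')\le V^*(s).\tag{2}$$

**Operator counts.** A *plan* for $s$ is a sequence of applicable pairs $(a,e)$ that starts in $s$ and ends on first reaching a goal state. Its *count vector* $Y$ records the number $Y_{a,e}$ of occurrences of each pair. A linear *operator-counting constraint* is an inequality satisfied by all these vectors.

**Regrouping.** The constraints of Trevizan, Thiébaux, and Haslum (2017) are equivalent to

$$Y_{a,e}=\Pr\nolimits_a(e)\sum_{e'}Y_{a,e'}\qquad\forall a\in\mathsf A,\ e\in\mathit{eff}(a).\tag{C1}$$

The heuristic $h^{\rm roc}$ minimises $\sum_{a,e}C(a)Y_{a,e}$ subject to (C1) and one family of operator-counting constraints, the net change constraints.

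## The Accuracy of Regrouping

To isolate the error due to regrouping, we give it every linear operator-counting constraint at once.

**Definition 1 (Fully regrouped heuristic).** *Let $\mathcal Y(s)$ be the closed convex hull of the count vectors of plans for $s$. Then*

$$h^{\rm reg}(s)=\inf\Big\{\sum_{a,e}C(a)Y_{a,e}\ \Big|\ Y\in\mathcal Y(s),\ \text{(C1)}\Big\}.$$

This heuristic dominates $h^{\rm roc}$ and all its extensions by linear operator-counting constraints. Its accuracy depends on the following parameter.

**Definition 2 (Setback).** *A task has* setback at most $\rho$ *if it has no dead ends and*

$$V^*(res(s,e))\le V^*(s)+\rho\,C(a)$$

*for every reachable non-goal state $s$, every applicable action $a$ with at least two outcomes, and every $e\in\mathit{eff}(a)$. We write $\mathcal C(k,\rho)$ for the class of such tasks with at most $k$ outcomes per action, and put $K=k+(k-1)\rho$.*

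The inequality holds, for example, if each random outcome can be undone at cost $\rho C(a)$. By (2), solvable delete-free tasks have setback 0.

**Definition 3 (Scaled-cost heuristic).** *Given $\rho\ge0$, let $k_a=|\mathit{eff}(a)|$ and*

$$\omega(a,e)=C(a)\,\frac{1+\rho(1-\Pr_a(e))}{\Pr_a(e)},\qquad C'(a,e)=\frac{\omega(a,e)}{k_a+(k_a-1)\rho}.$$

*Then $h^{\rm sc}(s)$ is the least $C'$-cost of a plan for $s$.*

Here $\omega(a,e)$ is the expected cost of *forcing* $e$, that is, of repeating $a$ and repairing the damage until $e$ occurs. For $\rho=0$ it is the cost used by Keyder and Geffner (2008). Scaling makes $C'(a,e)-C(a)$ a zero-mean penalty, as in information relaxation (Brown, Smith, and Sun 2010).

**Theorem 1 (Accuracy of regrouping).** *For every task and state, $h^{\rm sc}(s)\le h^{\rm reg}(s)\le V^*(s)$. For tasks in $\mathcal C(k,\rho)$ and reachable $s$, also $V^*(s)\le K\,h^{\rm sc}(s)$.*

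The proof, given in the appendix, shows that $C$ and $C'$ agree on vectors satisfying (C1), and that forcing costs bound the decrease of $V^*$ along a plan. In a delete-free task, forcing the steps of a $C'$-optimal plan in turn is a strategy of expected cost at most $kV^*(s)$.

An example shows where the factor comes from. Take $L$ unit-cost actions, each with $k$ equiprobable outcomes. A final unit-cost step reaches the goal once, for some $v$, all $L$ actions have produced outcome $v$. The average of the $k$ obvious plans satisfies (C1), so $h^{\rm reg}\le L+1$. By the law of large numbers, $V^*=(k-o(1))L$. With only a short list of acceptable outcome strings, the planner can do little better than force one of them.

## The Approximation Threshold

A heuristic could easily recognise that example. Our main theorem constructs tasks in which the need to force outcomes depends on the truth of a quantified Boolean formula (QBF).

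**Theorem 2 (Hardness below $K$).** *Fix $k\ge2$, rationals $\rho\ge0$ and $1\le g<K$, and a rational probability distribution $p$ with $k$ positive entries. From a QBF $\Phi$ of size $n$ one can construct in polynomial time a task in $\mathcal C(k,\rho)$ and a positive integer $\theta$ such that:*

1. *if $\Phi$ is true, then $V^*(s_0)\le\theta$;*
2. *if $\Phi$ is false, then $V^*(s_0)>g\theta$, and every strategy has probability $2^{-\Omega(n)}$ of reaching the goal at cost at most $g\theta$.*

*Each action is deterministic or has outcome distribution $p$. Costs are positive integers, and the costs, $\theta$ and $V^*$ are polynomially bounded in $n$. If $\rho=0$, the task is delete-free.*

We develop the construction in the next three sections and complete the proof in the appendix. First we draw its consequences.

**Definition 4 (Gap problem).** *An instance of $\mathrm{Gap}_g$ is a task in $\mathcal C(k,\rho)$ with integer costs, and an integer $\theta$, with the costs and $\theta$ written in unary. It is promised that either $V^*(s_0)\le\theta$ or $V^*(s_0)>g\theta$. The question is whether the former holds.*

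**Corollary 3 (Threshold).** *Fix $k\ge2$ and rationals $\rho\ge0$, $g\ge1$. Then $\mathrm{Gap}_g$ is NP-complete for $g\ge K$ and PSPACE-hard for $g<K$. Restricted to delete-free tasks, it is NP-complete for $g\ge k$ and PSPACE-complete for $g<k$.*

*Proof.* Let $g\ge K$. By Theorem 1, the answer is yes exactly when some plan has $C'$-cost at most $\theta$. Since $C'(a,e)\ge1/K$, such a plan has at most $K\theta$ steps, so the problem is in NP. It is NP-hard because deterministic delete-free tasks express set cover, which is NP-hard to approximate within any constant (Bellare et al. 1993). Theorem 2 gives PSPACE-hardness. These arguments also apply to delete-free tasks, with $\rho=0$.

It remains to compute $V^*$ in polynomial space for delete-free tasks. Write all probabilities as $\Pr_a(e)=P_{a,e}/D$ with integer $P_{a,e}$ and $D$. Let $E(s,a)$ be the set of outcomes of $a$ that enlarge $s$. Eliminating self-loops from (1) gives

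$$V^*(s)=\min_a\frac{D\,C(a)+\sum_{e\in E(s,a)}P_{a,e}V^*(res(s,e))}{\sum_{e\in E(s,a)}P_{a,e}},$$

where $a$ ranges over applicable actions with $E(s,a)\neq\emptyset$. The recursion has depth at most $|\mathsf F|$. Let $\Delta$ be the product of the at most $2^k|\mathsf A|$ possible denominators. By induction, $V^*(s)\Delta^{|\mathsf F|-|s|}$ is an integer, and $V^*(s)\le(|\mathsf F|-|s|)D\max_aC(a)$. All numbers therefore have polynomial length. □

**Corollary 4 (Optimality of regrouping).** *Fix $k,\rho,g$ as in Theorem 2. Unless PH = PSPACE, neither of the following exists, even for just the tasks of $\mathcal C(k,\rho)$ with polynomially bounded integer costs and values, and delete-free if $\rho=0$:*

1. *a heuristic with $h(s_0)\le V^*(s_0)\le g\,h(s_0)$, computable in polynomial time with an oracle in PH;*
2. *a randomised controller that chooses each action in polynomial time with such an oracle, and reaches the goal at expected cost at most $gV^*(s_0)$.*

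*Proof.* In the first case, testing $h(s_0)\le\theta$ decides $\Phi$. In the second, apply Theorem 2 with a rational $g'\in(g,K)$. Simulate the controller until it finishes or its cost exceeds $g'\theta$, which takes polynomially many steps. If $\Phi$ is true, it finishes within this budget with probability at least $1-g/g'$, by Markov's inequality. Otherwise it does so with probability $2^{-\Omega(n)}$. Thus QBF is in BPP relative to an oracle in PH, and hence in PH by the relativised theorem of Lautemann (1983). □

Corollary 4 covers any polynomial-time method that calls a solver for SAT, integer programs, or classical plans of polynomial length, however it encodes the probabilities.

## More Background: Interactive and Checkable Proofs

We use two published results.

**Arithmetisation.** Let $\Phi$ be a closed prenex QBF with a 3-CNF matrix, $m\le n$ variables and at most $n$ clauses. Deciding its truth is PSPACE-complete. As $n$ is only an upper bound, we may assume that it exceeds any given constant.

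**Fact A** (Shamir 1992; Shen 1992; see also Trevisan and Vadhan 2007). *Over any field there are $m$-variate polynomials $f_0,\dots,f_\ell$, with $\ell\le2n^2$ and total degree at most $3n$, such that:*

- *$f_0$ is the constant 1 if $\Phi$ is true, and the constant 0 otherwise;*
- *$f_\ell$ has an arithmetic formula of size $O(n)$;*
- *for $i<\ell$,*

$$f_i(z)=O_i\big(z,\ f_{i+1}(z[j_i{:=}0]),\ f_{i+1}(z[j_i{:=}1])\big),\tag{3}$$

*where $O_i(z,u_0,u_1)$ is one of $u_0u_1$, $\ u_0+u_1-u_0u_1$ and $(1-z_{j_i})u_0+z_{j_i}u_1$.*

*The formula, the indices $j_i$ and the operators $O_i$ are computable in polynomial time.*

**PCPs of proximity.** These reduce the evaluation of a circuit to local tests.

**Fact B** (Ben-Sasson et al. 2006; Dinur 2007). *For every $\sigma>0$ there are an integer $Q$, a rational $\lambda>0$ and a polynomial-time algorithm with the following property. Given a Boolean circuit $\Psi$ with input variables $X$, it outputs auxiliary Boolean variables $Z$ and a non-empty list of constraints, each on at most $Q$ variables of $X\cup Z$, such that:*

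- *every input accepted by $\Psi$ extends to an assignment satisfying all constraints;*
- *if an assignment violates less than a fraction $\lambda$ of the constraints, its restriction to $X$ differs in at most $\sigma|X|$ positions from some input accepted by $\Psi$.*

**Standard tools.** Concatenating a Reed–Solomon code with a Hadamard code gives an efficiently constructible binary linear code of polynomial length and relative distance at least $1/4$. We also use Hoeffding's inequality: a sum of $L$ independent variables in $[0,\Lambda]$ falls $bL$ or more below its mean with probability at most $\exp(-2b^2L/\Lambda^2)$.

## Proofs that Resist Outcome Forcing

The usual protocol for QBF holds one claim about some $f_i$, and spends one round turning it into a claim about $f_{i+1}$. A single lucky challenge lets the prover escape. Our protocol keeps every claim ever made, and each round advances all of them by one level. Merging claims along a curve, a device going back to Lund et al. (1992), keeps their number polynomial.

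There are $R$ rounds. In round $t$ the prover sends a message $M_t$ and then receives a challenge $y_t\in[k]^L$. Let $\mathbb F$ be the smallest field of size $2^{2\cdot3^i}$, $i\geq 0$, with at least $\max(2R,k^L)$ elements. It is explicitly given by the irreducible polynomial $x^{2\cdot3^i}+x^{3^i}+1$. We identify $[k]^L$ with a subset of $\mathbb F$ by writing base-$k$ numerals in binary, and fix distinct $\alpha_{u,b}\in\mathbb F$ for $u\in[R]$, $b\in\{0,1\}$.

**Definition 5 (Protocol).** *For each level $i\in\{0,\dots,\ell\}$, the message $M_t$ lists the coefficients of a polynomial curve $\Gamma_{t,i}:\mathbb F\to\mathbb F^m$ of degree below $2R$, and of a univariate polynomial $q_{t,i}$ of degree at most $6nR$. Put $z_{t,i}=\Gamma_{t,i}(y_t)$ and $v_{t,i}=q_{t,i}(y_t)$. The transcript is* accepted *if, for all $t$,*

$$q_{t,0}=1,\qquad v_{t,\ell}=f_\ell(z_{t,\ell}),\tag{C2}$$

*and, for all $u<t$, $i<\ell$ and $b\in\{0,1\}$,*

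$$\Gamma_{t,i+1}(\alpha_{u,b})=z_{u,i}[j_i{:=}b],\tag{C3}$$

$$v_{u,i}=O_i\big(z_{u,i},\ q_{t,i+1}(\alpha_{u,0}),\ q_{t,i+1}(\alpha_{u,1})\big).\tag{C4}$$

Acceptance is decidable in time polynomial in $n$, $R$ and $L$. Put $r=2n^2$ and $\beta=6nR(r+1)$.

**Lemma 5 (Almost every round must be lucky).** *If $\Phi$ is true, some prover is accepted for all challenge sequences. If $\Phi$ is false, each message $M$ has a set $B(M)$ of at most $\beta$ challenges such that, in every accepted transcript, $y_t\in B(M_t)$ for all but at most $r$ rounds $t$.*

The proof, in the appendix, passes a false claim down one level in each round with $y_t\notin B(M_t)$. Three features matter: $r$ does not depend on $R$, $\beta$ does not depend on $L$, and $B(M_t)$ does not depend on the rest of the transcript. By comparison, round-by-round soundness (Canetti et al. 2019) only requires a cheating prover to be lucky once.

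Running the protocol at several block lengths simultaneously gives the following result, also proved in the appendix.

**Theorem 6 (PSPACE with one weak source).** *For every $\epsilon>0$, QBF has a public-coin interactive proof with perfect completeness, whose polynomial-time verifier tosses $T\ge n$ coins, such that on a false formula every deterministic prover is accepted on at most $2^{T^\epsilon}$ of the $2^T$ coin sequences.*

If the coin sequence has min-entropy $H$, the soundness error is thus at most $2^{T^\epsilon-H}$, wherever in the sequence the entropy lies. Dodis et al. (2004) earlier made interactive proofs sound under imperfect randomness. To our knowledge, their result requires a block source, which supplies fresh entropy in every round.

**Corollary 7 (Goal probability).** *Fix $\epsilon>0$. Consider tasks, with dead ends allowed, whose executions have polynomial length and contain at most $T$ probabilistic actions, each with two equiprobable outcomes. It is PSPACE-hard to distinguish maximum goal probability 1 from at most $2^{-T+T^\epsilon}$.*

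*Proof.* Use a program counter to step through the protocol of Theorem 6. A message bit is written by one of two deterministic actions, and a coin by one probabilistic action. Deterministic actions then evaluate the verifier's circuit gate by gate, and the goal is acceptance. Deterministic strategies that run to completion are exactly the deterministic provers. □

For these tasks, any single plan already certifies goal probability at least $2^{-T}$.

## Commitment Without Delete Effects

We now turn the protocol into the task of Theorem 2. The planner acquires literals that spell out a message, which enables the actions that generate the challenge. Without deletes, it can later acquire the opposite literals too. Fact B ensures that cheating in this way raises the cost of the literals by a constant factor. This gives only a small gap. To enlarge it, we make each literal the goal of a task that already has a gap.

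**Constants.** Fix $k,\rho,g,p$ as in Theorem 2. Choose a rational $\varepsilon\in(0,1/8)$ such that

$$\kappa:=(1-6\varepsilon)K>g.$$

Let $\tau(v)$ be the number of independent draws from $p$ up to and including the first $v$, and let $\varphi(\tau)=\tau+\rho(\tau-1)$. Then $\omega_v:=\mathbb E\varphi(\tau(v))=(1+\rho(1-p_v))/p_v$, and

$$\sum_vp_v\omega_v=K.\tag{4}$$

Choose an integer $\Lambda\ge1$ with $\mathbb E\min\{\varphi(\tau(v)),\Lambda\}\ge(1-\varepsilon)\omega_v$ for all $v$. Let $\eta=\varepsilon/\Lambda$. Take $Q,\lambda$ from Fact B for $\sigma=\eta^2/2$, and put $\delta=\lambda/(Q+1)$. None of these numbers depends on $\Phi$.

**Encoding transcripts.** Use the protocol with $R=\lceil r/\varepsilon\rceil$ and $L=n$. Call $y\in[k]^L$ *typical* if each value $v$ occurs in it at least $(1-\varepsilon)p_vL$ times. Encode messages with the linear code above, and let $N_0$ be its length. Round $t$ is represented by two blocks of $N=kLN_0$ Boolean variables:

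- $U_t$ holds $kL$ repetitions of the codeword of $M_t$.
- $W_t$ has $N_0$ variables for each pair $(j,v)\in[L]\times[k]$. They equal 1 if $y_{t,j}=v$, and 0 otherwise.

Let $X$ be the union of these blocks. Let $\Psi$ be a circuit accepting exactly the encodings of accepted transcripts whose challenges are all typical. It can be built in polynomial time. Apply Fact B to $\Psi$, and let $\nu=|X\cup Z|$.

Repeat the constraint list until its length $J$ is at least $\nu$. Let $\deg(x)$ be the number of constraints involving $x$. Give the variables weights $w_x$ that are proportional to $1+\deg(x)$ and sum to 1. The normalising constant is at most $(Q+1)J$. Consequently,

$$\text{a set of variables of weight}<\delta\text{ meets fewer than }\lambda J\text{ constraints.}\tag{5}$$

**Gadgets.** A *gadget* is a task with a single goal atom, initially false and never deleted. We temporarily allow zero-cost actions in gadgets. A gadget is *$\xi$-easy* if some strategy never spends more than 1 and reaches the goal with probability at least $1-\xi$. It is *$(\gamma,\xi)$-hard* if every strategy has probability at most $\xi$ of reaching the goal at cost below $\gamma$.

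**Definition 6 (Amplified gadget).** *Given a gadget $\mathbb T$ and a rational $\mu\in(0,1)$, let $c_0=(1-\mu)/(RL)$. The gadget $\mathrm{Amp}_\mu(\mathbb T)$ has the following parts.*

- ***Literals.*** *For each $x\in X\cup Z$ and $b\in\{0,1\}$ there is a disjoint copy of $\mathbb T$, started in its initial state, with costs multiplied by $\mu w_x$. Its goal atom is named $[x{=}b]$. If $x\in W_t$ belongs to the pair $(j,v)$ and $b=1$, every action of the copy has the additional precondition $seen(t,j,v)$.*
- ***Coins.*** *For $t\in[R]$ and $j\in[L]$, the action $toss(t,j)$ costs $c_0$ and requires $set(x)$ for all $x\in U_t$. With probability $p_v$ it adds $seen(t,j,v)$.*
- ***Resets*** *(only if $\rho>0$). The action $toss(t,j)$ also requires and deletes an initially true atom $ready(t,j)$. A deterministic action without preconditions restores this atom at cost $\rho c_0$.*
- ***Bookkeeping.*** *Zero-cost deterministic actions add $set(x)$ given either literal of $x$. For each constraint $c$, they add $ok(c)$ given the literals of any assignment to its variables that satisfies it. A last one adds the goal given all atoms $set(x)$ and $ok(c)$.*

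*All other new atoms are initially false.*

Put

$$\zeta=R(k+\beta)\exp\big(-2\varepsilon^2L\min\{p_{\min}^2,\Lambda^{-2}\}\big),\qquad p_{\min}=\min_v p_v,$$

so that $\zeta=2^{-\Omega(n)}$.

**Lemma 8 (Amplification).** *Let $\gamma\ge1$ be rational, and put*

$$\mu=\frac{\kappa}{\kappa+\delta\gamma},\qquad\gamma'=(1+\delta)\mu\gamma,\qquad\xi'=2\nu\xi+\zeta.$$

1. *If $\Phi$ is true and $\mathbb T$ is $\xi$-easy, then $\mathrm{Amp}_\mu(\mathbb T)$ is $\xi'$-easy.*
2. *If $\Phi$ is false and $\mathbb T$ is $(\gamma,\xi)$-hard, then $\mathrm{Amp}_\mu(\mathbb T)$ is $(\gamma',\xi')$-hard.*

The proof is in the appendix. On a false formula, the planner either acquires both literals for variables of total weight at least $\delta$, or pays nearly the full price of forcing the coins. The choice of $\mu$ makes the two resulting cost bounds equal. A direct calculation gives

$$\frac1{\gamma'}-\frac1\kappa=\frac1{1+\delta}\Big(\frac1\gamma-\frac1\kappa\Big),\tag{6}$$

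so a constant number of amplifications takes the gap from 1 to more than $g$.

## Conclusion

For tasks with at most $k$ outcomes per action and setback at most $\rho$, regrouping with exact deterministic planning is accurate within $k+(k-1)\rho$, and every smaller constant factor is PSPACE-hard. In particular, the delete relaxation does not bring probabilistic planning into NP, even approximately below the factor $k$, unless NP = PSPACE.

These are worst-case statements. Stronger probability-aware heuristics may still pay off in practice, but a better guarantee within PH must use structure beyond $k$ and $\rho$, unless PH = PSPACE. The upper bound concerns $h^{\rm reg}$ and $h^{\rm sc}$, and we do not claim it for the polynomial-time heuristic $h^{\rm roc}$. Our reduction uses action costs that differ by polynomial factors, and its exponent grows as $g$ approaches $K$. The threshold for unit-cost tasks is left for future work, as is the case where $k$ grows with the task.

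## Appendix

### Proof of Theorem 1

Consider a strategy that reaches the goal from $s$ with probability 1 at finite expected cost. Its execution is a random plan, whose count vector is integrable because costs are positive. The expectation of this vector lies in the closed convex set $\mathcal Y(s)$. It satisfies (C1), because each execution of $a$ has outcome $e$ with conditional probability $\Pr_a(e)$. Hence $h^{\rm reg}(s)\le V^*(s)$.

By Definition 3,

$$\sum_e\Pr\nolimits_a(e)\,\omega(a,e)=C(a)\big(k_a+(k_a-1)\rho\big),$$

so $\sum_e\Pr_a(e)C'(a,e)=C(a)$. Every $Y$ satisfying (C1) therefore has

$$\sum_{a,e}C(a)Y_{a,e}=\sum_{a,e}C'(a,e)Y_{a,e}.$$

The right side is at least $h^{\rm sc}(s)$ on count vectors of plans, and hence on all of $\mathcal Y(s)$. Thus $h^{\rm sc}(s)\le h^{\rm reg}(s)$.

Now let the task be in $\mathcal C(k,\rho)$. Let $a$ be applicable in a reachable non-goal state $s$, and let $e$ be an outcome with probability $P$. By (1) and Definition 2,

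$$V^*(s)\le C(a)+P\,V^*(res(s,e))+(1-P)\big(V^*(s)+\rho C(a)\big).$$

This includes deterministic actions, for which $P=1$. Rearranging gives

$$V^*(s)-V^*(res(s,e))\le\omega(a,e)\le K\,C'(a,e).$$

Summing along a $C'$-optimal plan yields $V^*(s)\le K\,h^{\rm sc}(s)$. □

### Proof of Lemma 5

Suppose $\Phi$ is true. In round $t$, the prover sets $\Gamma_{t,0}=0$ and chooses each other curve by interpolating the $2(t-1)$ conditions (C3). These depend only on earlier rounds. It sends $q_{t,i}=f_i\circ\Gamma_{t,i}$, which has degree at most $6nR$. Then (C2) holds, and (C4) follows from (3), whatever the challenges are.

Suppose $\Phi$ is false. For a message $M=(\Gamma_i,q_i)_{i\le\ell}$, let $B(M)$ consist of the challenges that are roots of some *nonzero* polynomial among the $q_i-f_i\circ\Gamma_i$. There are at most $r+1$ such polynomials, each of degree at most $6nR$. Hence $|B(M)|\le\beta$.

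Assume that an accepted transcript has rounds $t_0<\dots<t_\ell$ with $y_{t_i}\notin B(M_{t_i})$. We show by induction that

$$v_{t_i,i}\ne f_i(z_{t_i,i})\qquad(0\le i\le\ell).$$

For $i=0$, the two sides are 1 and 0.

Suppose the claim holds for some $i<\ell$, and write $u=t_i$, $t=t_{i+1}$. If $q_{t,i+1}=f_{i+1}\circ\Gamma_{t,i+1}$, then (C3), (C4) and (3) give $v_{u,i}=f_i(z_{u,i})$, a contradiction. So $q_{t,i+1}-f_{i+1}\circ\Gamma_{t,i+1}$ is nonzero. As $y_t\notin B(M_t)$, it does not vanish at $y_t$, which is the claim for $i+1$.

The claim for $i=\ell$ contradicts (C2). Hence at most $\ell\le r$ rounds have $y_t\notin B(M_t)$. □

### Proof of Theorem 6

Take $k=2$, an integer $d\ge3/\epsilon$, $R=r^d$ and $T=R^d$. Arrange the coins, in the order in which they are tossed, as the leaves of a complete $R$-ary tree of depth $d$. The *block* of a node is the string of coins below it.

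Each internal node runs its own instance of Definition 5, with the blocks of its children as challenges. The message for a child is sent just before that child's first coin. The verifier accepts if every instance accepts. It runs in polynomial time, and Lemma 5 gives perfect completeness.

Let $\Phi$ be false and fix a deterministic prover. Given a node and the values of all coins preceding its block, count the contents of the block that extend to an accepted sequence. Let $S_h$ be the largest such count at height $h$, or 1 if that is larger. Then $S_0\le2$.

Consider a node of height $h\ge1$. By Lemma 5, each accepted sequence has a set of $r$ children of this node outside which $y_t\in B(M_t)$. There are at most $R^r$ such sets. Fix one, and reveal the children's blocks in order. The message for each child is determined by the preceding coins. A child outside the set therefore has at most $\beta$ possible contents, and a child inside it has at most $S_{h-1}$. Thus

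$$S_h\le R^r\beta^RS_{h-1}^{\,r}.$$

Since $r\le R\le\beta$, we get $\log_2S_h\le2R\log_2\beta+r\log_2S_{h-1}$. As $\beta$ is polynomial in $R$, for large $n$,

$$\log_2S_d\le r^d(1+2R\log_2\beta)\le R^3\le T^\epsilon.\qquad\square$$

### Proof of Lemma 8

The purchase of literals under a monotone check, and amplification by substitution, follow hardness proofs for minimum monotone satisfying assignment (Alekhnovich et al. 2001). Here we must also account for the order of events and the cost of the coins.

**Part 1.** The planner follows the prover of Lemma 5. In round $t$ it acquires the literals of $U_t$ that encode $M_t$, using the easy strategy in each copy, and adds their $set$ atoms. It tosses each coin of the round once, obtaining $y_t$. It then acquires the literals of $W_t$ that encode $y_t$, whose additional preconditions now hold.

If all challenges are typical, $\Psi$ accepts the resulting assignment. The planner acquires a satisfying extension to $Z$ and completes the bookkeeping. It stops if a copy fails or a challenge is atypical.

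It spends at most $\mu\sum_xw_x+RLc_0=1$. By Hoeffding's inequality and a union bound, it fails with probability at most

$$\nu\xi+Rk\exp(-2\varepsilon^2p_{\min}^2L)\le\xi'.$$

**Part 2.** Fix any strategy. We first exclude two kinds of unlikely events.

*Cheap copies.* The atoms of a copy of $\mathbb T$ are changed only by its own actions. The strategy induces a strategy for that copy, with the rest of the execution serving as internal randomness. So the probability that $[x{=}b]$ is achieved with less than $\mu w_x\gamma$ spent in its copy is at most $\xi$. Over all copies, these events have probability at most $2\nu\xi$.

*Cheap challenges.* Draw in advance, for each action $toss(t,j)$, an infinite sequence of independent samples from $p$. Successive executions of the action read successive samples. Let $\tau_{t,j}(v)$ be the position of the first $v$, and define

$$F_t(y)=\sum_{j=1}^L\min\{\varphi(\tau_{t,j}(y_j)),\Lambda\}.$$

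For a fixed typical $y$, the summands are independent. By (4) and the choice of $\Lambda$,

$$\mathbb EF_t(y)\ge(1-\varepsilon)^2KL\ge(1-2\varepsilon)KL.$$

Hoeffding's inequality gives

$$\Pr\big[F_t(y)<(1-3\varepsilon)KL\big]\le\exp(-2\varepsilon^2L/\Lambda^2).\tag{7}$$

Call $b$ the *first value* of $x$ if $[x{=}b]$ is the first literal of $x$ to be achieved. Consider the moment, if there is one, at which all variables of $U_t$ have received first values. Let $\widehat M_t$ be the message whose encoding is nearest to these values, with ties broken by a fixed rule.

No action $toss(t,j)$ is applicable before that moment. Whether the moment occurs, and the value of $\widehat M_t$, are therefore independent of the sample sequences of round $t$. So (7) can be applied to the typical members of $B(\widehat M_t)$. By a union bound, except with probability $\zeta$,

$$F_t(y)\ge(1-3\varepsilon)KL\quad\text{whenever }\widehat M_t\text{ is defined and }y\in B(\widehat M_t)\text{ is typical.}\tag{8}$$

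Now take an execution that reaches the goal, has no cheap copy, and satisfies (8). It suffices to show that it costs at least $\gamma'$. Every variable has a first value. Let $\mathsf D$ be the set of variables for which both literals were achieved, and let $w(\mathsf D)$ be its weight. The cost spent in the copies is at least

$$\mu\gamma\,(1+w(\mathsf D)).$$

If $w(\mathsf D)\ge\delta$, this is at least $\gamma'$. Assume from now on that $w(\mathsf D)<\delta$.

*Decoding the execution.* Every atom $ok(c)$ was achieved, so the first values satisfy every constraint that avoids $\mathsf D$. By (5), they violate less than a fraction $\lambda$ of the constraints. Fact B gives an accepted transcript $(M_t,y_t)_{t\le R}$, with typical challenges, whose encoding differs from the first values in at most $\sigma|X|=\eta^2RN$ positions.

Call round $t$ *good* if $y_t\in B(M_t)$ and at most $\eta N$ of these differences lie in $U_t\cup W_t$. By Lemma 5, the number of good rounds is at least

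$$R-r-\eta R\ge(1-2\varepsilon)R.$$

*The cost of a good round.* Let $t$ be good. Encodings of distinct messages differ in at least $N/4$ positions, and $\eta<1/8$. Hence $\widehat M_t=M_t$, and (8) applies to $y_t$.

Suppose $seen(t,j,y_{t,j})$ was never achieved. Then the $N_0$ variables of $W_t$ for the pair $(j,y_{t,j})$ all have first value 0, whereas the encoding gives them value 1. So this happens for at most $\eta N/N_0=\eta kL$ indices $j$. Together, these indices contribute at most $\eta kL\Lambda\le\varepsilon KL$ to $F_t(y_t)$.

For every other $j$, the action $toss(t,j)$ was executed at least $\tau_{t,j}(y_{t,j})$ times, with a reset between consecutive executions if $\rho>0$. This costs at least $c_0\,\varphi(\tau_{t,j}(y_{t,j}))$. The tosses and resets of round $t$ therefore cost at least $c_0(1-4\varepsilon)KL$.

*Total cost.* The tosses and resets of all good rounds cost at least

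$$(1-2\varepsilon)R\cdot c_0(1-4\varepsilon)KL\ge(1-\mu)\kappa.$$

By the choice of $\mu$, we have $(1-\mu)\kappa=\delta\mu\gamma$. Adding the cost of the copies, the execution costs at least $\mu\gamma+\delta\mu\gamma=\gamma'$. □

### Proof of Theorem 2

**Iteration.** Let $\mathbb T_0$ consist of one deterministic action of cost 1 that adds the goal. It is both $0$-easy and $(1,0)$-hard. Starting from $\gamma_0=1$ and $\xi_0=0$, apply Lemma 8 repeatedly to obtain $\mathbb T_i$, $\gamma_i$ and $\xi_i$.

By (6), the numbers $\gamma_i$ increase to $\kappa$. They do not depend on $\Phi$, so we can fix a constant $d$ with $g<\gamma_d<K$. Each amplification multiplies the size by a polynomial in $n$, so $\mathbb T_d$ is constructible in polynomial time. Moreover,

$$\xi_d\le d(2\nu)^d\zeta=2^{-\Omega(n)}.$$

If $\Phi$ is true, $\mathbb T_d$ is $\xi_d$-easy. If $\Phi$ is false, it is $(\gamma_d,\xi_d)$-hard.

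**The final task.** Let $A$ be the number of actions of $\mathbb T_d$. Give each zero-cost action cost $1/(nA)$. Add a deterministic *give-up* action, without preconditions, that achieves the goal at cost $K$. Fix a rational $\theta_0$ with $1<\theta_0<\gamma_d/g$.

If $\Phi$ is true, run the easy strategy and give up if it fails. No bookkeeping action needs to be repeated, so for large $n$,

$$V^*(s_0)\le1+1/n+K\xi_d\le\theta_0.$$

If $\Phi$ is false, an execution costing less than $\gamma_d$ cannot use the give-up action, and no cost has decreased. Every strategy thus has probability at most $\xi_d$ of reaching the goal at cost below $\gamma_d$, and in particular at cost at most $g\theta_0$. For large $n$ this gives

$$V^*(s_0)\ge(1-\xi_d)\gamma_d>g\theta_0.$$

**Membership in $\mathcal C(k,\rho)$.** The give-up action ensures $V^*\le K$ everywhere. The only probabilistic actions are the tosses at the various levels, and they have distribution $p$. If $\rho=0$, the task is delete-free.

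If $\rho>0$, any toss $a$ applied in a state $s$ can be followed by its reset. Indeed, the only preconditions that nesting adds to the reset are $seen$ atoms, which the toss also requires and which are never deleted. The reset costs $\rho C(a)$ and produces a superset of $s$. By (2), the setback is at most $\rho$.

**Integer costs.** Since $d$ is constant, $\theta_0$ and all costs have a common denominator that is polynomial in $n$. One can take a constant times $nARL$ times the $d$-th power of the normalising constant of the weights $w_x$. Multiplying by it gives positive integer costs and an integer $\theta$, with the costs, $\theta$ and $V^*$ all polynomially bounded. This scaling preserves the setback and both conclusions. □
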